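\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{A short route to the expected stopping time\\ of threshold simulation for max-stable processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Z$ be a sample-continuous simple max-stable process on a compact metric space $K$. According to a result of Oesting and Strokorb, simulating $Z$ by threshold stopping with threshold $\tau$ takes at least $\tau\,\EE\{1/\inf_K Z\}$ spectral functions on average, with equality exactly when the spectral process is almost surely bounded by $\tau$. We give an elementary proof of the full statement, without Palm calculus. The inequality follows from the identity $\PP\{E\le a\}=\EE\min(E,a)$ for a standard exponential variable $E$, and the criterion for equality from a comparison of two exponential tails. The same approach sharpens their bound on the number of missed extremal functions to an identity. It also corrects their formula for the error probability, which in general is only an upper bound.
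\end{abstract}

\section{Introduction}\label{sec:intro}

Risk assessments for heat waves, storms and heavy rainfall often rest on simulated max-stable processes. Such a process is a pointwise maximum of infinitely many random functions \citep{dh84}, so a simulation has to decide when to stop adding them. The threshold rule of \citet{schlather02} does so by treating a number $\tau$ as an upper bound for the spectral process, whether or not it is one.

The cost of this rule was first determined in cases where $\tau$ is a true bound. \citet{osz18} computed the expected number of spectral functions for the sup-normalized representation, \citet{deo16} did so for the sum-normalized one, and \citet{ord16} treated bounded spectral processes. \citet{os22} then allowed an arbitrary threshold. For a sample-continuous simple max-stable process $Z$ on a compact domain $K$, their Proposition~5.1 says that the expected number is at least $\tau\,\EE\{1/\inf_K Z\}$, and that this value is attained precisely when $\tau$ is an almost sure bound. We take this as the main result of their article. They derive it by deleting one point at a time from a Poisson process on a function space and applying the Slivnyak--Mecke equation. The necessity of the bound for equality is asserted there without a separate argument.

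This note proves the whole proposition by more elementary means. The idea is to measure how long the algorithm runs on the clock of the Poisson arrivals, instead of counting its steps. The two quantities have the same mean, and for the first of them the lower bound holds path by path.

Section~\ref{sec:ts} describes the algorithm and this clock. Section~\ref{sec:prop} states the main result, followed by two results on accuracy, and Section~\ref{sec:disc} relates the argument to earlier work. All proofs are in Appendix~\ref{app}. Statement numbers in \citet{os22} refer to the arXiv version.

\section{Threshold stopping}\label{sec:ts}

Throughout, $K$ is a non-empty compact metric space and $V$ is a non-negative sample-continuous process on $K$ with $\EE V(x)=1$ for all $x\in K$. Let $V_1,V_2,\dots$ be independent copies of $V$. Independently, let $E_1,E_2,\dots$ be independent standard exponential variables, and put $\Gamma_0=0$ and $\Gamma_n=E_1+\dots+E_n$. The process to be simulated and its finite approximations are
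\[
Z=\sup_{j\ge1}\frac{V_j}{\Gamma_j},\qquad Z^{(n)}=\max_{1\le j\le n}\frac{V_j}{\Gamma_j},\qquad Z^{(0)}=0 .
\]
As in \citet{os22}, $Z$ is assumed to be sample-continuous. Whenever $V$ appears in an expectation, it is independent of all the pairs $(\Gamma_j,V_j)$.

Fix a threshold $\tau>0$. With the convention $\tau/0=\infty$, the algorithm returns $Z^{(T)}$, where
\begin{equation}\label{eq:T}
T=\min\{n\ge1:\ \Gamma_{n+1}>c_n\},\qquad c_n=\frac{\tau}{\inf_K Z^{(n)}} .
\end{equation}

\paragraph{Continuous time.}
Think of the $j$th function as arriving at time $\Gamma_j$, and let $Z_t=Z^{(n)}$ for $\Gamma_n\le t<\Gamma_{n+1}$. The times at which the algorithm would still accept a new function form the set
\[
R=\big\{t>0:\ \inf\nolimits_K Z_t\le\tau/t\big\}.
\]
Since $Z_t$ increases and $\tau/t$ decreases in $t$, this is an interval with left endpoint $0$. Write
\[
\sigma=\text{length of }R,\qquad \rho=\frac{\tau}{\inf_K Z}.
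\]
If $Z_t$ is replaced by the larger function $Z$ in the definition of $R$, we get a subinterval of length $\rho$. Hence
\begin{equation}\label{eq:path}
\sigma\ge\rho .
\end{equation}

\section{Properties of the algorithm}\label{sec:prop}

\subsection{Efficiency}

The main result is Proposition~5.1 of \citet{os22}, with the additional identity $\EE T=\EE\sigma$.

\begin{proposition}\label{prop:main}
In the setting of Section~\ref{sec:ts}, the following hold for every $\tau>0$.
\begin{enumerate}
\item[(a)] The expected number of simulated functions satisfies
\begin{equation}\label{eq:main}
\EE T=\EE\sigma\ \ge\ \tau\,\EE\big\{1/\inf\nolimits_K Z\big\}.
\end{equation}
\item[(b)] The inequality is an equality if and only if $\sup_K V\le\tau$ almost surely.
\end{enumerate}
\end{proposition}

The known formulae for the sup-normalized and the sum-normalized representation are instances of (b).

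\begin{remark}
For every $\tau>0$ we have $\EE T<\infty$, and
\begin{equation}\label{eq:sigma}
\sigma=\max(\Gamma_T,c_T)\quad\text{almost surely}.
\end{equation}
So $\sigma$ can be read off from a run of the algorithm. These two facts are verified after the proof of Proposition~\ref{prop:main}, which does not use them.
\end{remark}

\subsection{Accuracy}

The time $\sigma$ also governs the simulation error. Below, $\EE_V$ denotes expectation over $V$ alone.

\begin{proposition}\label{prop:error}
In the setting of Section~\ref{sec:ts}, let $f:C(K)\times K\to[0,\infty]$ be measurable. Then
\begin{align*}
&\PP\big\{|Z(x)-Z^{(T)}(x)|>f(Z^{(T)},x)\text{ for some }x\in K\big\}\\
&\qquad=1-\EE\exp\bigg(-\EE_V\bigg\{\sup_{x\in K}\frac{V(x)}{Z^{(T)}(x)+f(Z^{(T)},x)}-\sigma\bigg\}_+\bigg).
\end{align*}
\end{proposition}

Proposition~5.4 of \citet{os22} states this formula with $c_T$ in place of $\sigma$. By \eqref{eq:sigma}, that version is an upper bound for the probability. It is not an identity in general, because the last function may raise the infimum so much that $c_T<\Gamma_T$. The algorithm has then already seen all arrivals between $c_T$ and $\Gamma_T$.

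\begin{remark}
For an example, let $K$ be a single point, let $V$ take the values $0$ and $2$ with equal probability, and take $\tau=3/2$ and $f=0$. The algorithm stops at the first non-zero $V_j$. Thus $\Gamma_T$ is exponential with mean $2$, $Z^{(T)}=2/\Gamma_T=Z$ and $c_T=3\Gamma_T/4$. The error probability is $0$, whereas the formula with $c_T$ gives $1-\EE e^{-\Gamma_T/8}=1/5$. Here $\EE T=2>3/2=\EE\rho$, so an exact algorithm need not attain the bound \eqref{eq:main}.
\end{remark}

Call $V_j/\Gamma_j$ \emph{extremal} if it agrees with $Z$ at some point of $K$. Let $M$ be the number of extremal functions with index $j>T$. The inequality in the next statement is Proposition~5.5 of \citet{os22}.

\begin{proposition}\label{prop:missing}
In the setting of Section~\ref{sec:ts},
\[
\EE M=\EE\Big\{\sup_K\frac VZ-\sigma\Big\}_+\le\EE\Big\{\sup_K\frac VZ-\sup_K\frac{\tau}{Z}\Big\}_+ .
\]
\end{proposition}

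\section{Discussion}\label{sec:disc}

The derivation of part (a) in \citet{os22} is short once the Slivnyak--Mecke equation is granted. The proof below needs neither that equation nor a point process on a function space. It writes $T$ and $\sigma$ as two sums whose terms have equal means, and it identifies the gap in \eqref{eq:main} as $\EE(\sigma-\rho)$.

In part (b), the obstacle is that a value $V(x_0)>\tau$ affects the stopping rule only through the infimum over $K$, and the infimum may lie elsewhere. We avoid locating it by showing that $\sigma$ has a heavier tail than $\rho$. The same estimate gives $\EE\rho<\infty$, for which \citet{os22} cite \citet{de12}.

Two of the ingredients are not new. The identity $\EE T=\EE\sigma$ is of Wald's type. It is familiar from the Poisson embedding of coupon collecting \citep{holst86}, and it holds for general stopping sets \citep[Corollary~5.3]{lm26}. Bounding the tail of $1/\inf_K Z$ by means of a finite cover of $K$ goes back at least to Remark~3.1 in the preprint version of \citet{osz18}. The contribution here is to apply the first to the interval $R$, and to use the second with a rate close to $1$, which decides the case of equality. We know the proof of \citet{ord16} only through the account in \citet{os22}, according to which it concerns the case $\sup_K V\le\tau$. The results of \citet{os22} on the extremal functions algorithm are not treated here.

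\appendix
\section{Proofs}\label{app}

We use two textbook facts. First, if $E$ is standard exponential and $\psi\ge0$ is measurable, then
\begin{equation}\label{eq:exp}
\EE\,\psi(E)=\EE\int_0^E\psi(s)\dd s ,
\end{equation}
since both sides equal $\int_0^\infty\psi(s)e^{-s}\dd s$. In particular, $\PP\{E\le a\}=\EE\min(E,a)$ for $a\in[0,\infty]$.

Second, for measurable $g\ge0$,
\begin{equation}\label{eq:void}
\PP\{\Gamma_j\ge g(V_j)\text{ for all }j\}=e^{-\EE g(V)} .
\end{equation}
This is the computation that gives $Z$ its Fr\'echet margins. The arrivals in $[0,L]$ are a Poisson$(L)$ number of independent uniform points, each of which violates the condition with probability $\EE\min(g(V),L)/L$. So none does with probability $e^{-\EE\min(g(V),L)}$, and we let $L\to\infty$. Ties have probability zero, so \eqref{eq:void} also holds with strict inequalities.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
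\emph{(a)} Since $\Gamma_n$ increases and $c_n$ does not, $T>n$ holds exactly when $\Gamma_{n+1}\le c_n$. A time $t>0$ in $[\Gamma_n,\Gamma_{n+1})$ belongs to $R$ exactly when $t\le c_n$. With $a_n=(c_n-\Gamma_n)_+$, this gives
\begin{equation}\label{eq:sums}
T=\sum_{n\ge0}\one\{E_{n+1}\le a_n\},\qquad \sigma=\sum_{n\ge0}\min(E_{n+1},a_n).
\end{equation}
As $E_{n+1}$ is independent of $a_n$, corresponding terms have the same mean by \eqref{eq:exp}. Hence $\EE T=\EE\sigma$, and $\EE\sigma\ge\EE\rho$ by \eqref{eq:path}.

\smallskip
\emph{(b)} Suppose that $\sup_K V\le\tau$ almost surely. Functions arriving after time $t$ are then at most $\tau/t$, so $Z\le\max(Z_t,\tau/t)$. Every $t\in R$ therefore satisfies $\inf_K Z\le\tau/t$, that is, $t\le\rho$. Thus $\sigma=\rho$.

Suppose instead that $\PP\{\sup_K V>\tau\}>0$. The supremum can be taken over a countable dense set, so $\PP\{V(x_0)>\tau\}>0$ for some $x_0\in K$. Consequently
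\[
b:=\EE\min(V(x_0),\tau)<\EE V(x_0)=1 .
\]
If $\Gamma_j>(t/\tau)\min(V_j(x_0),\tau)$ for all $j$, then every $j$ with $\Gamma_j\le t$ has $V_j(x_0)/\Gamma_j<\tau/t$, and so $t\in R$. By \eqref{eq:void},
\begin{equation}\label{eq:lower}
\PP\{\sigma\ge t\}\ge e^{-bt/\tau}.
\end{equation}

Now fix $q\in(b,1)$. As an open ball shrinks to its centre $x$, the infimum of $V$ over it increases to $V(x)$, which has mean $1$. By monotone convergence and compactness, $K$ is covered by finitely many balls $K_1,\dots,K_m$ with $\EE\inf_{K_i}V\ge q$. If $\rho\ge t$, then $\inf_{K_i}Z\le\tau/t$ for some $i$, and so $\Gamma_j\ge(t/\tau)\inf_{K_i}V_j$ for all $j$. By \eqref{eq:void},
\begin{equation}\label{eq:upper}
\PP\{\rho\ge t\}\le m\,e^{-qt/\tau}.
\end{equation}
Hence $\EE\rho<\infty$. Since $b<q$, the bounds \eqref{eq:lower} and \eqref{eq:upper} for large $t$ show that $\sigma$ and $\rho$ have different laws. Together with $\sigma\ge\rho$, this gives $\EE\sigma>\EE\rho$.
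\end{proof}

This completes the proof of the main result. The remaining proofs concern the supplementary statements.

\begin{proof}[Proof of $\EE T<\infty$ and of \eqref{eq:sigma}]
Take a cover as above with $q=1/2$, and put $w_i(v)=\min(\inf_{K_i}v,\tau)$, so that $\EE w_i(V)>0$. If $t\in R$, then $\inf_{K_i}Z_t\le\tau/t$ for some $i$. For this $i$ we have $\Gamma_j\ge t\,w_i(V_j)/\tau$ for all $j$, trivially so when $\Gamma_j>t$. By \eqref{eq:void},
\[
\EE T=\int_0^\infty\PP\{t\in R\}\dd t\le\sum_{i=1}^m\frac{\tau}{\EE w_i(V)}<\infty .
\]
In the second sum of \eqref{eq:sums}, the terms with $n<T$ equal $E_{n+1}$ and the term with $n=T$ equals $a_T$. The later terms vanish, because $c_n\le c_T<\Gamma_{T+1}\le\Gamma_n$ for $n>T$. Hence $\sigma=\Gamma_T+(c_T-\Gamma_T)_+$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Suprema over $x\in K$ of jointly measurable functions are universally measurable, and we work on a complete probability space. Fix $n\ge1$ and condition on the first $n$ pairs $(\Gamma_j,V_j)$. They determine the event $\{T\ge n,\ c_n<\infty\}$, which contains $\{T=n\}$. On this event put
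\[
s=\max(\Gamma_n,c_n),\qquad g(v)=\sup_{x\in K}\frac{v(x)}{Z^{(n)}(x)+f(Z^{(n)},x)} .
\]
Then $T=n$ if and only if $\Gamma_j>c_n$ for all $j>n$. Likewise, $Z-Z^{(n)}\le f(Z^{(n)},\cdot)$ on $K$ if and only if $\Gamma_j\ge g(V_j)$ for all $j>n$. The pairs $(\Gamma_{n+k}-\Gamma_n,V_{n+k})$, $k\ge1$, are an independent copy of the original sequence. By \eqref{eq:void}, both conditions hold with conditional probability
\[
\exp\big(-\EE_V\{\max(g(V),s)-\Gamma_n\}\big)=e^{-(s-\Gamma_n)}\exp\big(-\EE_V\{g(V)-s\}_+\big).
\]
The first factor is the conditional probability that $T=n$, and $s=\sigma$ when $T=n$. So the unconditional probability of both conditions is
\[
\EE\big[\one\{T=n\}\exp\big(-\EE_V\{g(V)-\sigma\}_+\big)\big].
\]
Sum over $n$, using $T<\infty$ almost surely, and pass to the complement.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:missing}]
Let $Y_t=\sup_{j:\,\Gamma_j>t}V_j/\Gamma_j$. It is independent of $Z_t$, and $Z=\max(Z_t,Y_t)$. For a deterministic function $z$ put
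\[
p(z,t)=\one\{\inf\nolimits_K z>\tau/t\}\;\PP\big\{V(x)\ge t\max(z(x),Y_t(x))\text{ for some }x\in K\big\}.
\]
A function is extremal exactly when it reaches the supremum of all the others at some point. Given the first $n$ pairs and $\Gamma_{n+1}=t$, the supremum of the functions with index $j>n+1$ has the law of $Y_t$. So function $n+1$ is counted by $M$ with conditional probability $p(Z^{(n)},\Gamma_{n+1})$. Applying \eqref{eq:exp} to $E_{n+1}$, given the first $n$ pairs, we obtain
\begin{align*}
\EE M&=\sum_{n\ge0}\EE\int_{\Gamma_n}^{\Gamma_{n+1}}p(Z^{(n)},t)\dd t=\int_0^\infty\EE\,p(Z_t,t)\dd t\\
&=\int_0^\infty\PP\big\{t\notin R,\ V(x)\ge tZ(x)\text{ for some }x\in K\big\}\dd t
=\EE\Big\{\sup_K\frac VZ-\sigma\Big\}_+ .
\end{align*}
The inequality follows from \eqref{eq:path}, since $\rho=\sup_K\tau/Z$.
\end{proof}

\end{document}
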